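# Learning in the Presence of Fading: When Correlated Payoff Shocks Average Out

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study continuous-time exponential learning in finite games whose payoffs are square-integrable functions of an exogenous, stationary and ergodic state, such as the gain of a fading channel. These shocks persist in time and become correlated with the players' choices, so it is unclear whether the players learn the mean game. We give sharp answers that require no separation of time scales. For Markov fading and exact payoff readings, iteratively dominated strategies of the mean game become extinct, in every game and from almost every initial condition, if and only if no nonconstant function of the state is mean-square differentiable in time. This covers all finite-state and all reversible Markov fading, however slow or strong. For arbitrary ergodic fading, extinction holds from every interior initial condition once the readings carry white noise of any positive intensity that does not depend on the reader's own strategy. The last proviso is essential. With three or more players, suppose that the noise in the comparison of two strategies varies as a player moves from one to the other against some pure profile. Then there is a fading game in which a strictly dominated strategy almost surely survives.**

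## I. Introduction

A recurring theme of evolutionary game theory is that players need not reason in order to end up behaving as if they did. Samuelson and Zhang [1] made this precise for the replicator dynamics, under which every iteratively dominated strategy dies out. Random environments complicate the picture: under the aggregate shocks of Fudenberg and Harris [2], extinction depends on how the shocks compare with the payoffs [3], [4]. Mertikopoulos and Moustakas [5], [6] then found that learning is sturdier than selection. If players add up noisy payoff readings into scores and choose with exponential weights, dominated strategies disappear at every noise level. This has since been extended to general regularized learning, and much more is now known about the long-run behavior [7], [8].

In these results the accumulated noise is a martingale, so a shock is unrelated to the choices that the players have already made. Wireless fading, which motivated [5], is not of this kind. A channel that is good now will probably be good a moment later, and the players have time to react to it. A strategy that loses on average against every *fixed* profile of the opponents may then win against their *moving* profile.

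The usual remedy is to assume that the environment is much faster than the learners [9], or that the game stabilizes or drifts slowly [10]. Without such assumptions the evidence is discouraging. In randomly switched Lotka–Volterra systems, the surviving species can depend on the switching rate [11]. In periodic zero-sum games, even the time averages of play may miss the equilibrium [12]. We therefore ask: *when does fading average out for players who learn on the same time scale as the fading itself?*

We work in continuous time, with exogenous, stationary and ergodic fading and square-integrable payoffs. The answer has three parts.

1. Call a Markov fading process *rough* if no nonconstant function of its state is mean-square differentiable in time. Rough fading averages out in every game from almost every initial score, even with exact readings, and iteratively dominated strategies of the mean game become extinct. For every Markov fading process that is not rough, this fails in some $2\times2$ game (Theorem 2).
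2. White reading noise of any positive intensity makes *every* fading process average out, from every initial score, provided that no player's noise intensity depends on that player's own strategy (Theorem 3). Noise can thus be the cause of rational play.
3. Without fading, the dependence of the noise on the strategies is immaterial for extinction [5]. With fading and at least three players it is decisive. If the noise in a player's comparison of two strategies varies along an edge joining them, then some rough fading game keeps a strictly dominated strategy alive almost surely (Theorem 4).

The proofs start from the known fact that the noiseless score dynamics preserve volume [13], [14]. We combine it with the forward-backward martingale decomposition of Lyons and Zheng [15], used together with a volume bound as in Takeda [16], and with a resolvent approximation in the style of Kipnis and Varadhan [17]. For discrete time and finite invariant measures, relatives of our first result are Kakutani's random ergodic theorem [18] and its Markov versions [19], [20]. Here the volume is infinite and orbits typically escape to infinity, so those theorems do not apply. The counterexample behind our third result uses perturbed test functions [9], and its mechanism resembles transport by state-dependent diffusion [21].

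*Outline:* Section II shows in a small network how fading can defeat the argument of [5]. Section III collects definitions, and Section IV proves a law of large numbers for sums that look one step into the future. The first two results are proved in Section V and the third in Section VI.

*Notation and Conventions:* Players are indexed by $i,j$, their strategies by $\alpha,\beta$, and pure profiles by $a,a'$. We write $\sigma(y)=\tanh(y/2)$. A player with two strategies $\pm$ and score difference $y$ thus plays $x_+-x_-=\sigma(y)$. "Almost every initial score" refers to Lebesgue measure, and $C$ is a constant that may change from line to line. We use Birkhoff's theorem freely, as well as the fact that a martingale whose increments have uniformly bounded variance is $o(n)$ almost surely (a.s.).

## II. A Motivating Example: Two Nodes and a Fading Channel

Two users choose between two nodes, $+$ and $-$. The better channel $\omega_t\in\{\pm1\}$ flips at rate $1$, and each user prefers to avoid the other. Their score differences follow

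$$\dot y_1=\omega_t-2\sigma(y_2),\qquad \dot y_2=\omega_t-2\sigma(y_1). \tag{1}$$

A third user may stay idle, for a payoff of $0$, or pay $c>0$ for a link that is useful only when user 1 is on the better node. The net return of the link is $\omega_t\sigma(y_1)-c$. Against any fixed behavior of the others this averages to $-c$, so the link is strictly dominated in the mean game.

Suppose that the first two users start with equal scores. Then $y_1=y_2=y$ stays bounded. Since $\frac{d}{dt}\,2\log\cosh(y/2)=\omega_t\sigma(y)-2\sigma(y)^2$, we get

$$\int_0^T\omega_t\,\sigma(y)\,dt=2\int_0^T\sigma(y)^2\,dt+O(1). \tag{2}$$

In a unit interval without a flip, $|\sigma(y)|$ must exceed $1/10$ somewhere: otherwise $y$ would move by at least $0.8$ while staying in $[-0.21,0.21]$. Such intervals have positive frequency, and $\sigma(y)$ is Lipschitz in time. Hence (2) eventually exceeds $c_0T$ for a constant $c_0>0$. If $c<c_0$, the third user ends up using the dominated link exclusively.

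The martingale argument of [5] therefore cannot survive the passage to fading. Nevertheless, we will see that this failure is confined to a null set of initial scores, and that reading noise of any constant positive intensity removes it altogether.

## III. Preliminaries

### A. Fading Games

There are $N$ players, and player $i$ has a finite set $\mathcal S_i$ of at least two strategies. Let $d=\sum_i|\mathcal S_i|$ and $\Delta=\prod_i\Delta(\mathcal S_i)$. For $x\in\Delta$, the probability of the pure profile $a$ is $x_a=\prod_i x_{ia_i}$.

A *fading process* is a stationary ergodic process $(\omega_t)_{t\in\mathbb R}$ with càdlàg paths in a Polish space. We denote the law of $\omega_0$ by $\pi$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms. A *fading game* consists of payoffs $u_i(a;\cdot)\in L^2(\pi)$, and we set $|u(\omega)|=\max_{i,a}|u_i(a;\omega)|$. Payoffs extend multilinearly to $\Delta$, and $u_{i\alpha}(x;\omega)=u_i(\alpha,x_{-i};\omega)$. The *mean game* has payoffs $\bar u_i(a)=\int u_i(a;\omega)\,d\pi(\omega)$.

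Dominance is always strict and always refers to the mean game. A mixed strategy $q$ of player $i$ is *dominated at round $k$* if some $q'$ earns strictly more against every pure profile of the opponents that uses no strategy dominated at an earlier round. It is *iteratively dominated* if this happens at some round. The mean game is *dominance-solvable* if a single pure profile remains. As in [3], [5], we say that $q$ *becomes extinct* along a path $X(t)$ if $\prod_\alpha X_{i\alpha}(t)^{q_\alpha}\to0$.

### B. Rough Fading

A fading process is *Markov* if its past and future are conditionally independent given its present.

*Definition 1:* A Markov fading process is *rough* if the only functions $f\in L^2(\pi)$ with $\|f(\omega_t)-f(\omega_0)\|=O(t)$ as $t\downarrow0$ are the constants.

Time shifts form a strongly continuous unitary group on $L^2$. By the spectral theorem, the bound $O(t)$ is therefore equivalent to mean-square differentiability of $t\mapsto f(\omega_t)$. Writing $\delta(t)=\|f(\omega_t)-f(\omega_0)\|^2$ for a nonconstant $f$, we see that the following processes are rough.

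- *Irreducible finite-state chains:* here $\delta(t)/t$ has a positive limit.
- *Reversible ergodic Markov processes*, such as Ornstein–Uhlenbeck channel gains with independent components: here $\delta$ is concave by the spectral theorem and nonzero by ergodicity.
- *Brownian motion on the circle with any constant drift:* Fourier series give $\delta(t)\ge2(1-e^{-t/2})\operatorname{Var}f$.

Uniform rotation of the circle is not rough. Neither is a diffusion whose state contains both a position and its square-integrable velocity.

### C. Exponential Learning

The players' scores $Y(t)\in\mathbb R^d$ and strategies $X(t)\in\Delta$ follow

$$dY_{i\alpha}=u_{i\alpha}(X;\omega_t)\,dt+\eta_{i\alpha}(X)\,dW_{i\alpha},\qquad X_{i\alpha}=\frac{e^{Y_{i\alpha}}}{\sum_\beta e^{Y_{i\beta}}}. \tag{3}$$

Here $W$ is a standard $d$-dimensional Wiener process independent of the fading. The intensities $\eta_{i\alpha}\ge0$ are smooth on a neighborhood of $\Delta$. We call the noise *impartial* if no $\eta_{i\alpha}(x)$ depends on $x_i$. Constant intensities, including $\eta=0$, are impartial.

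Our point of departure is the following result.

*Theorem 1 (Mertikopoulos and Moustakas [5], [6]):* If the payoffs do not depend on $\omega$, then every iteratively dominated strategy becomes extinct a.s. under (3), whatever the intensities and the initial score.

## IV. The Dynamics in Hindsight

Since $\omega$ and $W$ are independent, we may freeze the path of $\omega$ and read (3) as an Itô equation. Its diffusion coefficients and their derivatives are bounded. Its drift and the derivatives of the drift are bounded by multiples of the locally integrable function $|u(\omega_t)|$. Such an equation has a unique solution and generates a continuous flow of diffeomorphisms $\Phi_{s,t}$ of $\mathbb R^d$ [22, Thm. 4.6.5]. Thus $Y(t)=\Phi_{s,t}(Y(s))$, and $\Phi_{s,t}$ depends only on the fading and the increments of $W$ during $[s,t]$. Note also that $Y(t)=O(t)$ a.s.

Let $\phi$ be one of the probabilities $x_{i\alpha}$ or $x_a$, viewed as a function of the scores. Its first and second derivatives in $y_{j\beta}$ are at most $x_{j\beta}(1-x_{j\beta})$ in absolute value. Itô's formula then gives

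$$d\phi(Y)=b(t)\,dt+dm(t),\qquad |b(t)|\le C\big(1+|u(\omega_t)|\big)\,\Gamma(t), \tag{4}$$

where $\Gamma=\sum_{j,\beta}X_{j\beta}(1-X_{j\beta})\le N$ and $m$ is an Itô integral with bounded integrand.

*Lemma 1:* If the noise is impartial, then $\Phi_{s,t}$ preserves Lebesgue measure a.s.

*Proof:* Index the coordinates by $k=(i,\alpha)$. Let $B_0$ be the Jacobian matrix of the drift, and let $B_k$ be the matrix whose only nonzero row is the $k$-th, equal to the gradient of $\eta_k$ in the scores. The Jacobian $J$ of the flow solves $dJ=(B_0\,dt+\sum_kB_k\,dW_k)J$, so

$$d\log\det J=\Big(\operatorname{tr}B_0-\tfrac12\sum\nolimits_k\operatorname{tr}B_k^2\Big)dt+\sum\nolimits_k\operatorname{tr}B_k\,dW_k .$$

Neither $u_{i\alpha}$ nor $\eta_{i\alpha}$ depends on the scores of player $i$. Hence $\operatorname{tr}B_0=0$, $\operatorname{tr}B_k=0$ and $\operatorname{tr}B_k^2=(\operatorname{tr}B_k)^2=0$. ∎

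A shock multiplied by a function of the scores *before* the shock is a martingale increment. The next lemma shows that one may just as well use the scores *after* the shock.

*Lemma 2:* Let the noise be impartial, and let $t_k=t_0+ks$ with $t_0\ge0$ and $s>0$. Let $\mathcal B_0\supseteq\mathcal B_1\supseteq\cdots$ be $\sigma$-fields such that $\Phi_{t_k,t_{k+1}}$ is $\mathcal B_k$-measurable. Let $D_k:\mathbb R^d\to\mathbb R$ be $\mathcal B_k$-measurable random functions. Suppose that, for some constant $c$,

$$\mathbb E\big[e^{\lambda D_k(Z)}\,\big|\,\mathcal B_{k+1}\big]\le e^{c\lambda^2} \tag{5}$$

for all $|\lambda|\le1$ and all $\mathcal B_{k+1}$-measurable points $Z$. Then, for almost every initial score,

$$S_n:=\sum_{k<n}D_k\big(Y(t_{k+1})\big)=O\big(\sqrt{n\log n}\big)\quad\text{a.s.}$$

*Proof:* Fix a *terminal* score $z$ and put $\hat S_n(z)=\sum_{k<n}D_k\big(\Phi_{t_{k+1},t_n}^{-1}(z)\big)$. The argument of $D_k$ is $\mathcal B_{k+1}$-measurable. Conditioning successively on $\mathcal B_1,\mathcal B_2,\dots$ gives $\mathbb E\,e^{\lambda\hat S_n(z)}\le e^{cn\lambda^2}$. Take $\lambda=\pm\sqrt{(\log n)/n}$ and $r_n=(c+2d+2)\sqrt{n\log n}$. Markov's inequality yields

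$$\mathbb P\big(|\hat S_n(z)|>r_n\big)\le2n^{-2d-2}.$$

For the initial score $y$ we have $S_n=\hat S_n(\Phi_{0,t_n}(y))$. By Fubini's theorem and Lemma 1,

$$\int_{\mathbb R^d}\mathbb P_y\big(|S_n|>r_n,\ |Y(t_n)|_\infty\le n^2\big)\,dy=\int_{|z|_\infty\le n^2}\mathbb P\big(|\hat S_n(z)|>r_n\big)\,dz\le\frac{2^{d+1}}{n^2}.$$

The integrands on the left are thus summable in $n$ for almost every $y$. Since $|Y(t_n)|_\infty\le n^2$ eventually, the Borel–Cantelli lemma finishes the proof. ∎

To prove statements about almost every initial score, we will take $Y(0)$ to be a standard Gaussian vector independent of $(\omega,W)$ and show that they hold a.s.

## V. Rationality under Fading

*Definition 2:* The fading *averages out* along a solution of (3) if, for all players $i$ and all pure profiles $a,a'$,

$$\int_0^TX_a(t)\,\big[u_i(a';\omega_t)-\bar u_i(a')\big]\,dt=o(T). \tag{6}$$

This is exactly what the classical extinction argument needs.

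*Lemma 3:* If the fading averages out a.s., then every iteratively dominated strategy becomes extinct a.s., at an exponential rate.

*Proof:* Since $u_{i\alpha}(x;\omega)=\sum_ax_a\,u_i(\alpha,a_{-i};\omega)$, (6) gives $Y_{i\alpha}(T)=\int_0^T\bar u_{i\alpha}(X)\,dt+o(T)$. Let $q$ be dominated by $q'$ at round $k$. By induction, the pure strategies dominated at earlier rounds become extinct. Hence $\bar u_i(q,X_{-i})-\bar u_i(q',X_{-i})\le-c<0$ for all large times, and

$$\sum\nolimits_\alpha q_\alpha\log X_{i\alpha}(T)\le\sum\nolimits_\alpha(q_\alpha-q'_\alpha)\,Y_{i\alpha}(T)\le-cT+o(T).\qquad∎$$

We can now determine which Markov environments average themselves out.

*Theorem 2:* Let $\omega$ be a Markov fading process.

(i) Suppose that $\omega$ is rough. Then, in every fading game with impartial (possibly zero) noise and for almost every initial score, the fading averages out a.s. In particular, *all iteratively dominated strategies of the mean game become extinct*. If $\omega$ has finitely many states, the error in (6) is $O(\sqrt{T\log T})$.

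(ii) Suppose that $\omega$ is not rough. Then there is a $2\times2$ fading game in which, with $\eta=0$ and from every initial score near $0$, the weight of a strictly dominated strategy tends to $1$ with probability greater than $1/2$.

*Proof of (i):* Let $\phi=x_a$, let $g$ be bounded with $\int g\,d\pi=0$, and put

$$\Lambda=\limsup_{T\to\infty}\frac1T\Big|\int_0^T\phi(Y(t))\,g(\omega_t)\,dt\Big|.$$

It suffices to show that $\mathbb E\Lambda=0$. Indeed, such functions $g$ approximate $u_i(a';\cdot)-\bar u_i(a')$ in $L^1(\pi)$, and Birkhoff's theorem controls the error.

*Step 1: Forward and backward sums.* Fix $s>0$. For bounded $\psi$, define

$$P\psi(\omega_0)=\mathbb E[\psi(\omega_s)\mid\omega_0],\qquad P^*\psi(\omega_s)=\mathbb E[\psi(\omega_0)\mid\omega_s],\qquad \mathcal E_s=2I-P-P^*.$$

Then $\langle\psi,\mathcal E_s\psi\rangle=\|\psi(\omega_s)-\psi(\omega_0)\|^2$. Fix $t_0\in[0,s)$, and let a subscript $k$ denote evaluation at time $t_k=t_0+ks$. We have the identity

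$$\begin{aligned}\phi_k(\psi-P\psi)_k+\phi_{k+1}(\psi-P^*\psi)_{k+1}={}&\phi_k\big[\psi_{k+1}-(P\psi)_k\big]\\&+\phi_{k+1}\big[\psi_k-(P^*\psi)_{k+1}\big]\\&+(\phi_{k+1}-\phi_k)(\psi_{k+1}-\psi_k).\end{aligned} \tag{7}$$

Sum it over $k<n$. The left side becomes $\sum_{k<n}\phi_k(\mathcal E_s\psi)_k+O(1)$. We treat the three sums on the right in turn.

By the Markov property, the first is a martingale with bounded increments, so it is $o(n)$.

For the second, let $\mathcal B_k$ be generated by the fading and the increments of $W$ on $[t_k,\infty)$. The bracket is bounded and, by the Markov property, has mean zero given $\mathcal B_{k+1}$. Thus $D_k(y)=\phi(y)[\psi_k-(P^*\psi)_{k+1}]$ satisfies (5), and the sum is $o(n)$ by Lemma 2.

In the third, split $\phi_{k+1}-\phi_k$ according to (4). Given the whole fading path, the contribution of $m$ is a martingale whose increments have bounded variance, so it is $o(n)$. The contribution of $b$ is bounded termwise by the stationary sequence

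$$C\,|\psi_{k+1}-\psi_k|\int_{t_k}^{t_{k+1}}\big(1+|u(\omega_t)|\big)\,dt .$$

Birkhoff's theorem and the Cauchy–Schwarz inequality now give

$$\mathbb E\limsup_{n\to\infty}\frac1n\Big|\sum_{k<n}\phi_k\,(\mathcal E_s\psi)_k\Big|\le Cs\,\langle\psi,\mathcal E_s\psi\rangle^{1/2}, \tag{8}$$

where $C$ does not depend on $s$, $t_0$ or $\psi$.

*Step 2: The choice of $\psi$.* Fix $M>0$ and solve $(M^2s^2+\mathcal E_s)\psi=g$. A bounded solution is given by a Neumann series, because $P$ and $P^*$ are contractions of $L^\infty$. Put $f_s=M^2s^2\psi$, so that $g=f_s+\mathcal E_s\psi$. Taking the inner product with $f_s$ gives

$$\|f_s\|^2+\frac{\langle f_s,\mathcal E_sf_s\rangle}{M^2s^2}=\langle g,f_s\rangle. \tag{9}$$

It follows that

$$\|f_s\|\le\|g\|,\qquad\|f_s(\omega_s)-f_s(\omega_0)\|\le Ms\|g\|,\qquad\langle\psi,\mathcal E_s\psi\rangle^{1/2}\le\frac{\|g\|}{Ms}. \tag{10}$$

Apply (8) to the part $\mathcal E_s\psi$ of $g$ and Birkhoff's theorem to $|f_s|$. Then average over $t_0\in[0,s)$, using Fatou's lemma for the bounded quantities $\frac1n|\sum_{k<n}\phi_kg_k|$. The result is

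$$\mathbb E\Lambda\le\|f_s\|+C\|g\|/M. \tag{11}$$

*Step 3: Roughness.* Let $s\to0$ through negative powers of $2$, along a subsequence for which $f_s$ converges weakly to some $f\in L^2(\pi)$. By (10) and the triangle inequality, $\|f_s(\omega_t)-f_s(\omega_0)\|\le Mt\|g\|$ whenever $t$ is a positive multiple of $s$. This bound passes to the weak limit for all dyadic $t$, and then to all $t>0$ by continuity.

Since $\omega$ is rough, $f$ is constant, so $\langle g,f\rangle=0$. By (9), $\|f_s\|^2\le\langle g,f_s\rangle\to0$. Thus (11) gives $\mathbb E\Lambda\le C\|g\|/M$ for every $M$, and $\mathbb E\Lambda=0$.

*Step 4: The rate for finite chains.* Let $G$ and $G^*$ be the generators of the chain and of its time reversal. Their sum is an irreducible generator with invariant law $\pi$, so $g=-(G+G^*)\psi$ for some $\psi$. Consequently,

$$\int_0^n\phi\,g\,dt=\int_0^n\phi\,\big[d\psi(\omega_t)-G\psi(\omega_t)\,dt\big]+\int_0^n\phi\,\big[-d\psi(\omega_t)-G^*\psi(\omega_t)\,dt\big].$$

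As $Y$ is continuous, the first integral is a martingale. The part of the second over $[k,k+1]$ equals $D_k(Y(k+1))$, where $D_k(y)$ is obtained by replacing $Y(t)$ with $\Phi_{t,k+1}^{-1}(y)$. That integrand is continuous and adapted in reversed time, so $D_k$ is a martingale increment of the reversed chain.

Both kinds of increments are bounded by $C$ times one plus the number of jumps in $[k,k+1]$. This number is conditionally dominated by a Poisson variable, so both satisfy exponential bounds of the form (5). Chernoff's bound and Borel–Cantelli for the first integral, and Lemma 2 for the second, give $O(\sqrt{n\log n})$. ∎

*Proof of (ii):* Let $f$ be nonconstant, with mean zero and with $f(\omega_t)$ mean-square differentiable. Its derivative at $t=0$ is a limit of right difference quotients and also of left ones. It is therefore measurable with respect to both the future and the past. By the Markov property it equals $g(\omega_0)$ for some $g\in L^2(\pi)$. Hence, a.s.,

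$$f(\omega_t)-f(\omega_0)=\int_0^tg(\omega_\tau)\,d\tau\quad\text{for almost every }t.$$

Give both players the strategies $\pm$, with $u_{1-}=u_{2-}=0$ and

$$u_{1+}=f(\omega)(x_{2+}-x_{2-})-c,\qquad u_{2+}=g(\omega).$$

For $c>0$, strategy $+$ of player 1 is strictly dominated in the mean game. The score differences satisfy $y_2(t)=z+f(\omega_t)$ with $z=y_2(0)-f(\omega_0)$, and so

$$\frac{y_1(T)}T\to\gamma(z)-c,\qquad\text{where }\gamma(z)=\int f\,\sigma(z+f)\,d\pi .$$

Here Birkhoff's theorem is applied for rational $z$ and extended to all $z$ by the Lipschitz continuity of $\sigma$. The function $\gamma$ is continuous, and it is positive because $\gamma(z)=\int f\,[\sigma(z+f)-\sigma(z)]\,d\pi$.

Choose $R$ with $\pi(|f|\le R)>1/2$ and $0<c<\min_{|z|\le R+1}\gamma(z)$. If $|y_2(0)|<1$, then $y_1(T)\to+\infty$ with probability greater than $1/2$. ∎

By Section II, "almost every" cannot be replaced by "every" in part (i). Reading noise removes this exception, along with the roughness and Markov assumptions. The reason is the next lemma, a time-averaged form of the tendency toward pure strategies that was observed for fixed games in [8].

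*Lemma 4:* For every fading game with impartial noise and almost every initial score,

$$\int_0^T\eta_{i\alpha}(X)\,X_{i\alpha}(1-X_{i\alpha})\,dt=o(T)\quad\text{a.s., for all }i,\alpha. \tag{12}$$

*Proof:* Drop the index $i\alpha$ and let $t_k=ks$. The sum $\sum_{k<n}X_k(W_{k+1}-W_k)$ is a martingale and is $o(n)$. The sum $\sum_{k<n}X_{k+1}(W_{k+1}-W_k)$ is $o(n)$ by Lemma 2, with $\mathcal B_k$ generated by the entire fading path and the increments of $W$ after $t_k$.

Subtract the two sums. By Itô's product rule and (4), the $k$-th term of the difference is

$$(X_{k+1}-X_k)(W_{k+1}-W_k)=\int_{t_k}^{t_{k+1}}\eta X(1-X)\,dt+\int_{t_k}^{t_{k+1}}(W(t)-W_k)\,b(t)\,dt+m_k,$$

where the $m_k$ are martingale increments of bounded variance. The second integral is dominated by a stationary sequence with mean at most $Cs^{3/2}$. Therefore

$$\mathbb E\limsup_{T\to\infty}\frac1T\int_0^T\eta X(1-X)\,dt\le C\sqrt s,$$

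and $s$ is arbitrary. ∎

*Theorem 3:* Let the noise be impartial, with all $\eta_{i\alpha}>0$ on $\Delta$. Then, for every fading process, every fading game and *every* initial score, the fading averages out and (12) holds a.s. In particular, *all iteratively dominated strategies of the mean game become extinct*.

*Proof:* Consider first an initial score for which (12) holds, so that $\int_0^T\Gamma\,dt=o(T)$. Let $\phi=x_a$. By (4), the Cauchy–Schwarz inequality and Birkhoff's theorem, $\int_0^T|b|\,dt=o(T)$.

As before, it suffices to treat a bounded $g$ of mean zero. For $\ell>0$, set

$$g_\ell(t)=\frac1\ell\int_{t-\ell}^tg(\omega_\tau)\,d\tau,\qquad Z(t)=\int_{t-\ell}^t\Big(1-\frac{t-\tau}\ell\Big)g(\omega_\tau)\,d\tau.$$

Then $Z$ is bounded and $\dot Z=g(\omega_t)-g_\ell(t)$. Integration by parts gives

$$\int_0^T\phi\,\big[g(\omega_t)-g_\ell(t)\big]\,dt=O(1)-\int_0^TZ\,b\,dt-\int_0^TZ\,dm=o(T).$$

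Hence $\limsup\frac1T|\int_0^T\phi\,g\,dt|\le\mathbb E|g_\ell(0)|$, which tends to $0$ as $\ell\to\infty$ by ergodicity.

By stationarity and Fubini's theorem, we have shown the following for almost every fading path: (6) and (12) hold a.s. when (3) is started at time $1$ from almost any point. Now fix an arbitrary initial score. Given the fading path, $Y(1)$ has a density. Indeed, the driftless equation is uniformly elliptic with smooth bounded coefficients, and Girsanov's theorem applies because $\int_0^1|u(\omega_t)|^2dt<\infty$. The later increments of $W$ are independent of $Y(1)$, so the conclusion holds for this initial score too. ∎

*Corollary 3.1:* In the setting of Theorem 2(i) (for almost every initial score) or of Theorem 3 (for every initial score), the following hold a.s.

(a) If the mean game is dominance-solvable, then $X(t)$ converges to its Nash equilibrium.

(b) The average distribution of play $\big(\frac1T\int_0^TX_a\,dt\big)_a$ approaches the set of coarse correlated equilibria of the mean game. If the mean game is a two-player zero-sum game, the average strategies approach its set of Nash equilibria.

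*Proof:* Part (a) follows from Lemma 3. For (b), Itô's formula gives

$$\log\sum\nolimits_\beta e^{Y_{i\beta}(T)}=\int_0^T\Big[u_i(X;\omega_t)+\tfrac12\sum\nolimits_\beta\eta_{i\beta}^2X_{i\beta}(1-X_{i\beta})\Big]dt+o(T).$$

The left side is at least $Y_{i\alpha}(T)$. By (6) and (12), $\int_0^T[\bar u_{i\alpha}(X)-\bar u_i(X)]\,dt\le o(T)$ for all $i$ and $\alpha$. In the limit, these are the inequalities that define coarse correlated equilibria. In a two-player zero-sum game, the marginals of such an equilibrium are optimal strategies. ∎

## VI. When Noise Works against Rationality

Theorem 1 does not need impartial noise, so one might take that assumption for a technical convenience. We now show that an arbitrarily small departure from it can reverse the conclusion.

*Theorem 4:* Let $N\ge3$. Suppose that for some player $i$, strategies $\alpha\ne\beta$ and pure profile $a_{-i}$, the function $\eta_{i\alpha}^2+\eta_{i\beta}^2$ is not constant on the edge of $\Delta$ joining $(\alpha,a_{-i})$ to $(\beta,a_{-i})$. Then there are a rough Markov fading process, a fading game with bounded payoffs, and a strictly dominated pure strategy of the mean game that, from every initial score, *almost surely does not become extinct*.

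The idea is as follows. Two players cycle along the level curves of an energy function. Fading makes this energy concave where the noise is strong, so that the noise drains energy on each turn. The pair then keeps mixing in step with the fading, and a third player profits as in Section II.

*Proof:* *Step 1: The game.* Relabel so that $i=1$ and $\alpha,\beta$ are called $+,-$. Call $a_2$ strategy $+$ of player 2, and pick another strategy $-$ for this player. Pick also a strategy $*\ne a_3$ of player 3.

The fading is the stationary process $d\theta=\Omega\,dt+dB$ on the circle, where $B$ is a Brownian motion. It is rough by Section III-B. We write $\langle\cdot\rangle$ for the average over $\theta$. Set

$$\begin{aligned}u_{1+}&=\Omega\cos\theta-\tfrac12\sin\theta-\lambda\,(x_{2+}-x_{2-}+\mu),\\u_{2+}&=\lambda\,(1+K\xi(\theta))\,(x_{1+}-x_{1-}),\\u_{3*}&=\kappa\sin\theta\,(x_{1+}-x_{1-})-\tfrac14.\end{aligned} \tag{13}$$

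The strategies $-$ of players 1 and 2, and $a_j$ for $j\ge3$, pay $0$. All remaining strategies pay $-1$, so their weights decay exponentially a.s. Since $\bar u_{3*}=-1/4$, strategy $*$ is strictly dominated by $a_3$. We will choose $\mu$, a smooth function $\xi$ with $\langle\xi\rangle=0$, and the constants $K,\lambda,\kappa,\Omega$, in this order.

Let $F$ be the face of $\Delta$ on which players 1 and 2 use only $\pm$ and each $j\ge3$ uses $a_j$. For $i=1,2$, let $v_i(y_1,y_2)$ be the value of $\eta_{i+}^2+\eta_{i-}^2$ at the point of $F$ with score differences $(y_1,y_2)$. It is a smooth function of $(\sigma(y_1),\sigma(y_2))\in[-1,1]^2$. By hypothesis, $v_1(\cdot,+\infty)$ is not constant.

We use the coordinates

$$z=Y_{1+}-Y_{1-}-\sin\theta,\qquad y=Y_{2+}-Y_{2-},\qquad r=Y_{3*}-Y_{3a_3}.$$

Consider a function of $(z,y,\theta)$ plus a constant multiple of $r$. If the coefficients of (3) are evaluated on $F$, its drift is given by the operator

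$$\mathcal L=G-\cos\theta\,\partial_z\partial_\theta+L_\theta,\qquad G=\Omega\,\partial_\theta+\tfrac12\partial_\theta^2,$$

where, with $y_1=z+\sin\theta$,

$$\begin{aligned}L_\theta={}&-\lambda(\sigma(y)+\mu)\,\partial_z+\lambda(1+K\xi(\theta))\,\sigma(y_1)\,\partial_y+\big(\kappa\sin\theta\,\sigma(y_1)-\tfrac14\big)\partial_r\\&+\tfrac12\big(v_1(y_1,y)+\cos^2\theta\big)\partial_z^2+\tfrac12v_2(y_1,y)\,\partial_y^2.\end{aligned}$$

Note that $L_\theta$ does not depend on $\Omega$.

*Step 2: The averaged operator.* Let $w=\sigma'>0$. The function $1-|\sigma|$, the derivatives of $w$, and their translates by at most $1$ are all $O(w)$. For $0\le\mu\le1/2$, define the energy $H=h_1(z)+h_2(y)$ by

$$h_1'(z)=\big\langle(1+K\xi)\,\sigma(z+\sin\theta)\big\rangle,\qquad h_2'(y)=\sigma(y)+\mu,$$

with the additive constant chosen so that $H\ge1$. Then $h_1'=\operatorname{sgn}z+O(w(z))$, the higher derivatives of $h_1$ are $O(w(z))$, and $H$ is comparable to $1+|z|+|y|$. Averaging over $\theta$ gives

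$$\langle L_\theta\rangle=\lambda\mathcal D+\mathcal Q+\big(\kappa\gamma(z)-\tfrac14\big)\partial_r,$$

where $\gamma(z)=\langle\sin\theta\,\sigma(z+\sin\theta)\rangle>0$ and

$$\mathcal D=-h_2'\,\partial_z+h_1'\,\partial_y,\qquad\mathcal Q=\tfrac12\big(A_1\partial_z^2+A_2\partial_y^2\big),$$

with $A_1=\langle v_1(z+\sin\theta,y)\rangle+\frac12$ and $A_2=\langle v_2(z+\sin\theta,y)\rangle$. Clearly $\mathcal DH=0$. Put $A_\pm(z)=A_1(z,\pm\infty)$.

*Step 3: The choice of $\mu$, $\xi$ and $K$.* Since $v_1(\cdot,+\infty)$ is not constant, at least one $\mu\in\{0,\frac12\}$ makes

$$v=\frac{v_1(\cdot,+\infty)}{1+\mu}+\frac{v_1(\cdot,-\infty)}{1-\mu}$$

nonconstant. Fix such a $\mu$ and let

$$p(\tau)=\int_{\mathbb R}\Big(\frac{A_+(z)}{1+\mu}+\frac{A_-(z)}{1-\mu}\Big)w(z+\tau)\,dz.$$

Up to sign and reflection, $p'$ is the convolution of $v'\in L^1\setminus\{0\}$ with $w$ and with the law of $\sin\theta$. The Fourier transforms of the last two factors are real-analytic and nonzero at the origin, so their zeros are isolated. Hence $p'\not\equiv0$. Moreover, $p$ is real-analytic, because $w$ extends holomorphically to a strip with exponential decay. Thus $p$ is not constant on $[-1,1]$, and

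$$\xi(\theta)=p(\sin\theta)-\langle p(\sin\theta)\rangle$$

has $\langle\xi^2\rangle>0$.

Set $c=1+\sup A_1+3\sup A_2$, which does not depend on $K$, and let

$$F_\pm(z)=A_\pm(z)\,h_1''(z)+(6c+1)\,w(z).$$

The left side of the equation

$$\int_{\mathbb R}\Big(\frac{F_+}{1+\mu}+\frac{F_-}{1-\mu}\Big)dz=0 \tag{14}$$

is affine in $K$, with slope $\langle\xi\,p(\sin\theta)\rangle=\langle\xi^2\rangle\neq0$. We choose $K$ to solve it. Then the bounded functions

$$\chi_\pm(z)=\pm\frac1{1\pm\mu}\int_{-\infty}^zF_\pm$$

have all their derivatives $O(w(z))$, and (14) ensures that $\chi_+-\chi_-=O(w(z))$ as well.

*Step 4: A Lyapunov function for the averaged operator.* Let $\rho=1+H\,(w(z)+w(y))$. As $|z|+|y|\to\infty$, each of $w(z)$, $w(y)$ and $Hw(z)w(y)$ is $o(\rho)$. Define

$$\Psi_1=z\,\sigma(y),\qquad\Psi_2=-H\sigma(z)\sigma(y),\qquad\Psi_3=\tfrac12H\big[(1+\sigma(y))\chi_+(z)+(1-\sigma(y))\chi_-(z)\big].$$

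Let $\pm$ denote the sign of $y$. Direct differentiation gives

$$\begin{aligned}\mathcal QH^2&=A_1\big(h_1'^2+Hh_1''\big)+A_2\big(h_2'^2+Hw(y)\big)\le(c-1)\big(1+Hw(y)\big)+HA_\pm h_1''+o(\rho),\\\mathcal D\Psi_1&=-h_2'\,\sigma(y)+z\,h_1'\,w(y)\le-\tfrac12+Hw(y)+o(\rho),\\\mathcal D\Psi_2&=H\big[h_2'\,\sigma(y)\,w(z)-h_1'\,\sigma(z)\,w(y)\big]\le2Hw(z)-Hw(y)+o(\rho),\\\mathcal D\Psi_3&=\mp(1\pm\mu)H\chi_\pm'+O\big(Hw(z)w(y)\big)=-HF_\pm+o(\rho).\end{aligned}$$

For $\Psi=2c\Psi_1+3c\Psi_2+\Psi_3$, these estimates add up to

$$\mathcal QH^2+\mathcal D\Psi\le-\rho+o(\rho). \tag{15}$$

Let $U=H^2+\Psi/\lambda$. We have $\Psi=O(H)$. The first derivatives of $H^2$ and $\Psi$ are $O(H)$, and their higher derivatives are $O(\rho)$. Since

$$(\lambda\mathcal D+\mathcal Q)U=\mathcal QH^2+\mathcal D\Psi+\mathcal Q\Psi/\lambda,$$

(15) allows us to fix $\lambda$ so large that this expression is at most $-\rho/2$ outside a compact set. As $\gamma$ is continuous and positive, and $\rho\ge1$, we can then fix $\kappa$ so large that

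$$\langle L_\theta\rangle(U-r)\le-\rho/2+1/4\le-\rho/4\quad\text{everywhere.} \tag{16}$$

*Step 5: Restoring the phase.* The function $R=(L_\theta-\langle L_\theta\rangle)(U-r)$ depends on $(z,y,\theta)$ but not on $\Omega$. It has zero average in $\theta$ and is $O(H)$. Every partial derivative of $R$ that involves $z$ or $y$ is $O(\rho)$. Indeed, such a derivative either produces derivatives of $U$ of order at least two, or falls on a coefficient of $L_\theta$ and produces a factor $O(w(z)+w(y))$.

Let $U_1$ be the solution of $GU_1=-R$ with $\langle U_1\rangle=0$. On the $n$-th Fourier mode, $G$ acts by a factor of modulus at least $\Omega|n|$. By the Cauchy–Schwarz inequality, $\sup_\theta|\partial U_1|\le(2/\Omega)\sup_\theta|\partial R|$ for every partial derivative $\partial$, including the identity.

Put $V=U+U_1-r$. Every term of $(L_\theta-\cos\theta\,\partial_z\partial_\theta)U_1$ contains a derivative in $z$ or $y$. By (16), for large $\Omega$,

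$$\mathcal LV=\langle L_\theta\rangle(U-r)+(L_\theta-\cos\theta\,\partial_z\partial_\theta)U_1\le-\frac\rho4+\frac{C\rho}\Omega\le-\frac\rho8. \tag{17}$$

*Step 6: Conclusion.* Work on the event that $X_{3*}(t)\to0$. There $X(t)$ approaches $F$ and $r\to-\infty$. Since $U+U_1\ge H^2-CH$ is bounded below, $V\to+\infty$.

The true drift of $V$ differs from $\mathcal LV$ in two ways. First, $X_{i+}-X_{i-}$ differs from its value on $F$ by an exponentially small amount for $i=1,2$. This error multiplies first derivatives of $V$, which are $O(H)=O(t)$, so its contribution tends to $0$. Second, the noise variances differ from $v_1$ and $v_2$ by amounts that tend to $0$, and these multiply second derivatives that are $O(\rho)$.

By (17), the drift of $V$ is therefore eventually negative, and so the continuous local martingale part of $V$ tends to $+\infty$. Being a time-changed Brownian motion, it does so with probability zero. ∎

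For a natural class of noise, this settles the question completely. Suppose that the accuracy of a player's readings is set by the pure profile in use, so that variances are averaged under mixed play.

*Corollary 4.1:* Let $N\ge3$ and $\eta_{i\alpha}^2(x)=c_{i\alpha}\sum_a\tau_i(a)\,x_a$, with positive constants $c_{i\alpha}$ and $\tau_i(a)$. Fix any initial score. Then iteratively dominated strategies of the mean game become extinct a.s. for every fading process and every fading game *if and only if* no $\tau_i(a)$ depends on $a_i$.

*Proof:* If no $\tau_i(a)$ depends on $a_i$, Theorem 3 applies. Otherwise some $\eta_{i\alpha}^2+\eta_{i\beta}^2$ takes different values at the two ends of the corresponding edge, and Theorem 4 applies. ∎

## VII. Conclusions and Future Work

Exponential learners do not have to be slow compared with their environment in order to learn its mean game. In continuous time, rough Markov fading averages itself out from almost every initial score, and with exact readings no other Markov fading does so in all games. Positive impartial noise averages out every stationary ergodic fading process from every initial score. With three or more players, noise that varies with a player's own choice as in Theorem 4 can instead keep a dominated strategy alive forever.

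Several cases remain open. We have not characterized the non-Markov processes that average out under exact readings. The example in Theorem 2(ii) has a tie in its mean game, so it does not tell us what happens in generic games. Theorems 3 and 4 leave a gap for general intensities, such as those that depend on a player's own strategy only away from the edges of $\Delta$, and Theorem 4 does not cover two players. Finally, simultaneous updates in discrete time do not in general preserve volume, so the discrete scheme simulated in [5] calls for a different argument.
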